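\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}

\title{\LARGE\bf Finite-Time Bearing-Only Consensus on Rooted Directed Graphs:\\ Sharp Settling Times for Boundary-Layer Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the consensus law in which each of $n$ agents in $\R^d$ moves along the sum of the unit bearings to its out-neighbors, in a fixed unweighted directed graph with a globally reachable node. Karimian and Tron stated asymptotic convergence for this law and conjectured finite-time convergence. The answer depends on how collisions are resolved, since some Filippov solutions never converge. We prove finite-time consensus for all boundary-layer solutions, a class that contains every Carath\'eodory solution and all limits of several standard smoothings of the unit vector. In every dimension, their worst-case settling time per unit of initial diameter is $(1+O(1/n))(n-1)!$, and it is of order $\lfloor n/2\rfloor!$ on strongly connected graphs. For these solutions the conjectured finite-time convergence therefore holds, while the conjectured time bound fails. We also prove that from every initial state some Filippov solution reaches consensus within $8(n-1)$ times the initial diameter, which is optimal up to the factor $8$.
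\end{abstract}

\section{INTRODUCTION}

A camera tells a robot in which direction another robot lies, but not how far away it is. The simplest rendezvous law compatible with such a sensor lets each agent add up the unit vectors that point to the agents it observes. This law is discontinuous at collisions, and when sensing is not mutual, the motion of a group of coincident agents is hard to predict.

Finite-time convergence is well understood under symmetric interactions. It holds for scalar signum protocols on undirected or detail-balanced graphs \cite{cortes,chen}, for related vector protocols on undirected graphs \cite{weimulti}, and for the bearing law itself on undirected graphs \cite{kt}. It also holds for cyclic pursuit, where agents merge on capture (see \cite{gekhtman}), and for gathering strategies in which the vertices of the convex hull move inward at unit speed \cite{braun}. On a general directed graph, a group of coincident agents need not move at anything close to unit speed.

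For directed graphs with a globally reachable node, Karimian and Tron \cite{kt} state that the bearing law reaches consensus asymptotically. They conjecture finite-time convergence, with an explicit bound, on strongly connected graphs. Filippov solutions of signum protocols are, however, known to drift after agents meet \cite{weisign}. For $d=1$, Li, Wang and Li \cite{li} convexify each sign separately and characterize the weighted graphs on which all solutions of the resulting inclusion converge. They find the sharp time on those graphs and show that strong connectivity is not sufficient.

\noindent\textbf{\emph{Paper motivation}}.
To our knowledge, there is no finite-time result for the bearing law that covers all graphs with a globally reachable node. No such result can hold for all Filippov solutions: Section~\ref{sec:examples} gives a stationary solution with four agents that are not in consensus. Thus even the asymptotic statement of \cite{kt} needs a restriction on the solutions. Two questions remain. Do the motions obtained by smoothing the unit vector in a thin boundary layer, as is customary in sliding mode control \cite{utkin}, converge, and how fast? And is there always a convergent Filippov solution, a property called weak consensus in \cite{li}?

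\noindent\textbf{\emph{Paper contributions}}.
We answer both questions in every dimension, for the controller and the graph assumption of \cite{kt}. Let $D_0$ be the initial diameter. Every boundary-layer solution (Definition~\ref{def:bl}) reaches consensus by time $(n+133)(n-2)!\,D_0$, and some need $(n-1)!\,D_0$. On strongly connected graphs the worst case lies between $\frac12\lfloor n/2\rfloor!\,D_0$ and $131\lfloor n/2\rfloor!\,D_0$. For these solutions, this proves the qualitative part of the conjecture in \cite{kt} and disproves its quantitative part. We also show that some Filippov solution always reaches consensus by time $8(n-1)D_0$. Our Lyapunov function is the maximal distance energy studied by Bj\"orck \cite{bjorck}, which we modify inside the boundary layer.

\section{NOTATION AND PRELIMINARIES}

\subsection{General notation}

There are $n\ge2$ agents with positions $x_i\in\R^d$, $d\ge1$, stacked into $x\in\R^{nd}$. Norms are Euclidean. Let $u(z)=z/\|z\|$ for $z\neq0$ and $u(0)=0$. We write $d_{ij}=\|x_j-x_i\|$, $u_{ij}=u(x_j-x_i)$ and $D(x)=\max_{i,j}d_{ij}$. Along a solution, $D_0=D(x(0))$. For a probability vector $p\in\R^n$, put $p(C)=\sum_{i\in C}p_i$. By induction, the numbers $\sigma_m=2\sum_{l=1}^{m-1}l!$ satisfy
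\begin{equation}\label{eq:sigma}
\sigma_m\le m!,\qquad \sigma_m\le3(m-1)!\qquad(m\ge1).
\end{equation}

If $f$ is a finite convex function and $y$ is absolutely continuous, then for almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}f(y(t))=\zeta\T\dot y(t)\quad\text{for all }\zeta\in\partial f(y(t)),
\end{equation}
because $f(y(s))-\zeta\T y(s)$ is minimal at $s=t$.

\subsection{Graphs and clusters}

The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed, directed and without self-loops, and $\cN_i$ is the set of out-neighbors of $i$. A node is \emph{globally reachable} if every node has a directed path to it. The controller is
\begin{equation}\label{eq:law}
\dot x_i=X_i(x)\triangleq\sum_{j\in\cN_i}u_{ij}.
\end{equation}
A \emph{cluster} of $x$ is a maximal set of agents with the same position. A set $C\subset\mathcal V$ is \emph{leaky} if each of its nodes has a directed path to $\mathcal V\setminus C$.

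\subsection{Solution concepts}

A \emph{Carath\'eodory solution} is an absolutely continuous curve that satisfies \eqref{eq:law} almost everywhere. It may cease to exist at a collision. A \emph{Filippov solution} \cite{filippov} satisfies instead $\dot x\in\cK(x)$ almost everywhere, where
\[
\cK(x)=\bigcap_{\delta>0}\ \bigcap_{N\text{ null}}\overline{\mathrm{co}}\,X\big(\mathbb B(x,\delta)\setminus N\big).
\]
The map $\cK$ is bounded and upper semicontinuous, with nonempty compact convex values, and it equals $\{X(x)\}$ at collision-free states. Hence $\cK(x)$ contains every limit of $X$ along collision-free states tending to $x$.

\begin{definition}\label{def:bl}
An \emph{$\eps$-trajectory} with disturbance $w\in L^1_{\rm loc}$ is a locally absolutely continuous solution of
\begin{equation}\label{eq:reg}
\dot y_i=\sum_{j\in\cN_i}q_{ij}(t)(y_j-y_i)+w_i(t),
\end{equation}
where the gains are measurable and, with $d_{ij}=\|y_j-y_i\|$,
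\begin{equation}\label{eq:q}
\frac1{d_{ij}+\eps}\le q_{ij}\le\frac1{\max\{d_{ij},\eps\}}.
\end{equation}
A \emph{boundary-layer solution} of \eqref{eq:law} on $[0,b)$, $b\le\infty$, is a locally uniform limit of a sequence of $\eps$-trajectories with $\eps\to0$ and $w\to0$ in $L^1_{\rm loc}$.
\end{definition}

Condition \eqref{eq:q} allows one to replace $u(z)$ by the saturation $z/\max\{\|z\|,\eps\}$ or by any of
\[
\frac{z}{\|z\|+\eps},\qquad \frac{z}{\sqrt{\|z\|^2+\eps^2}},\qquad \tanh(\|z\|/\eps)\,u(z).
\]
The choice may vary with the edge and with time. Boundary-layer solutions are Lipschitz, and by \eqref{eq:q} agent $i$ obeys \eqref{eq:law} whenever it is apart from its out-neighbors.

\begin{proposition}\label{prop:class}
Every Carath\'eodory solution is a boundary-layer solution. From every initial state there is a boundary-layer solution on $[0,\infty)$ that is also a Filippov solution. In fact, every limit obtained with $q_{ij}=(d_{ij}^2+\eps^2)^{-1/2}$ and $w=0$ is a Filippov solution.
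\end{proposition}

\begin{proof}
A Carath\'eodory solution satisfies \eqref{eq:reg} with saturation gains and $w_i=\sum_{j\in\cN_i}(u_{ij}-q_{ij}(x_j-x_i))$. This disturbance is bounded and tends to zero pointwise.

For the square-root gains and $w=0$, all speeds are at most $n-1$, so limits exist by the Arzel\`a--Ascoli theorem. We show that this field is an average of $X$. Let $\xi_i=g_i/\chi$, where $g_i\sim N(0,I_d/2)$, $\chi$ has the chi distribution with $d+1$ degrees of freedom, and all these variables are independent. Let $Z=\xi_j-\xi_i$ with $i\ne j$. For a unit vector $\theta$, the density of $\theta\T Z$ is proportional to $(1+s^2)^{-(d+2)/2}$. Also, $u(z)$ is a constant multiple of $\int_{\|\theta\|=1}\theta\,\mathrm{sign}(\theta\T z)\,d\theta$. With $A=I_d+zz\T$, the Jacobian of $\Phi(z)=\E\,u(z+Z)$ is therefore a constant multiple of
\[
\int_{\|\theta\|=1}\frac{\theta\theta\T\,d\theta}{(\theta\T A\theta)^{(d+2)/2}}
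\propto\int_{\R^d}vv\T e^{-v\T Av/2}dv\propto\frac{A^{-1}}{\sqrt{\det A}}.
\]
The last matrix is the Jacobian of $z/\sqrt{1+\|z\|^2}$. Since $\Phi(0)=0$ and $\|\Phi\|\to1$ at infinity, the two maps are equal.

The smoothed field is thus $\E X(y+\eps\xi)$, and $y+\eps\xi$ is almost surely collision-free. By upper semicontinuity and convexity, the distance from $\dot y(t)$ to $\cK(x(t))$ tends to zero for each $t$. As $\dot y$ converges weakly to $\dot x$ on bounded intervals, Mazur's lemma gives $\dot x\in\cK(x)$ almost everywhere.
\end{proof}

By \eqref{eq:chain}, for each unit vector $\theta$ the function $\max_i\theta\T y_i$ grows at rate at most $\|w\|$ along \eqref{eq:reg}. Hence the convex hulls of the agents are nested along a boundary-layer solution. In particular, $D$ is nonincreasing and the agents stop once they reach consensus.

We will twice pass to the limit in the following way. Suppose that $f_\eps\to f$ uniformly and that, for small $\eps$,
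\begin{equation}\label{eq:transfer}
\tfrac d{dt}f_\eps(y)\le-\gamma+\mathrm{const}\cdot\|w\|
\end{equation}
almost everywhere while $y$ is in a fixed neighborhood of $x(t_0)$. Integrating and letting $\eps\to0$ gives $f(x(t_0+h))-f(x(t_0))\le-\gamma h$ for all small $h>0$.

\section{BEARING-ONLY CONSENSUS}

Throughout this section we use the hypothesis of \cite{kt}.

\begin{assumption}\label{as:root}
Some node $\rho$ of $\mathcal G$ is globally reachable.
\end{assumption}

\subsection{The distance energy}

The diameter may decrease arbitrarily slowly when the extreme agents move almost tangentially. We use instead
\begin{equation}\label{eq:V}
V(x)=\max_pE_p(x),\qquad E_p(x)=\sum_{i,k}p_ip_kd_{ik},
\end{equation}
where $p$ ranges over probability vectors. This function is convex, and $D/2\le V\le D$. Condition \eqref{eq:kkt} below is the classical equilibrium condition for this energy \cite{bjorck}.

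\begin{lemma}\label{lem:half}
Let $D(x)>0$ and let $p$ attain the maximum in \eqref{eq:V}. If $p_i>0$, then
\begin{equation}\label{eq:kkt}
\sum_kp_kd_{jk}\le\sum_kp_kd_{ik}=V(x)\quad\text{for all }j.
\end{equation}
Moreover, $p(C)\le1/2$ for every cluster $C$.
\end{lemma}

\begin{proof}
Relation \eqref{eq:kkt} is the first-order condition on the simplex. Keeping only the terms of $E_p$ with exactly one index in $C$ gives $V\ge2\sum_{i\in C}p_i\sum_kp_kd_{ik}=2p(C)V$.
\end{proof}

\subsection{Boundary-layer solutions}

Inside a cluster, the pull of an outgoing edge is passed from agent to agent through displacements of order $\eps$. We account for these by giving agent $i$ an offset $\eps r_i$. For $a,b\ge0$ let
\[
\beta(a,b)=\begin{cases}b-a,&b\le a,\\[2pt] \dfrac{b-a}{1+a+b},&b>a.\end{cases}
\]
This function is increasing in $b$ and less than $1$. A \emph{certificate} for $C\subset\mathcal V$ consists of numbers $r_i\ge0$ and $c_i>0$ with
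\begin{equation}\label{eq:cert}
\sum_{j\in\cN_i\cap C}\beta(r_i,r_j)+|\cN_i\setminus C|\ge c_i\qquad(i\in C).
\end{equation}

\begin{lemma}\label{lem:cert}
A leaky set of $m$ nodes has a certificate with $c_i=1/(m!+\sigma_m)$ for all $i$. It also has a certificate with $\sum_i1/c_i\le6e\,m!$.
\end{lemma}

\begin{proof}
Number the nodes $1,\dots,m$ by nonincreasing graph distance to the complement. Each node then has an out-neighbor that is outside the set or has a larger number. Given $\lambda_2,\dots,\lambda_m\in(0,1]$, put $f_m=1$ and, for $k=m,\dots,2$,
\[
g_{k-1}=\frac{\lambda_kf_k}{k},\qquad f_{k-1}=\frac{g_{k-1}}{1+2g_{k-1}}.
\]
Let $r_k=\sum_{l<k}g_l$ and
\begin{equation}\label{eq:L}
L_k=\sum_{l<k}(r_k-r_l)=\sum_{l<k}l\,g_l.
\end{equation}

For $2\le k<m$ we have $kg_{k-1}\le f_k\le g_k$. It follows that $2r_k\le g_k$ for $k<m$: this is clear for $k\le2$, and for $k\ge3$ induction gives $2r_k\le3g_{k-1}\le g_k$. Hence, for $j>k$,
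\[
\beta(r_k,r_j)\ge\frac{g_k}{1+2r_k+g_k}\ge f_k.
\]
An edge that leaves the set contributes $1\ge f_k$ to \eqref{eq:cert}, and the edges to smaller numbers contribute at least $-L_k$ in total. Thus \eqref{eq:cert} holds with $c_k=f_k-L_k$. These numbers are positive, because $c_1=f_1$ and
\begin{equation}\label{eq:cinc}
c_k-c_{k-1}\ge f_k-kg_{k-1}=(1-\lambda_k)f_k\ge0.
\end{equation}

It remains to solve the recursion $1/f_{k-1}=k/(\lambda_kf_k)+2$. For $\lambda_k=1$ it gives $1/f_1=m!+\sigma_m$, and the first claim follows from $c_k\ge c_1$.

For $\lambda_k=1-k^{-2}$, set $h_k=k\cdot k!/((k+1)f_k)$. Then $h_m\le m!$ and $h_{k-1}=h_k+2(k-1)!\,(k-1)/k$. Hence $h_k\le m!+\sigma_m\le2m!$. By \eqref{eq:cinc}, $c_k\ge f_k/k^2$, and so
\[
\sum_k\frac1{c_k}\le\sum_k\frac{k(k+1)}{k!}h_k\le3e\cdot2m!.
\]
\end{proof}

Next we turn certificates into a decay rate for $V$. By Lemma~\ref{lem:half}, one cluster can be left without a certificate.

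\begin{lemma}\label{lem:decay}
Let $x$ be a boundary-layer solution, and let $t_0$ be a time at which $D>0$ and $V(x(t))$ is differentiable. Suppose that all clusters of $x(t_0)$ other than one cluster $C_0$ are given certificates. Then
\[
\dot V(t_0)\le-\frac1{4S},\qquad S=\sum_{i\notin C_0}\frac1{c_i}.
\]
\end{lemma}

\begin{proof}
Set $r_i=0$ on $C_0$. With distances evaluated at $y$, define
\[
\Psi_{ik}=\max\{d_{ik},\eps r_i\},\qquad V_\eps(y)=\max_p\sum_{i,k}p_ip_k\Psi_{ik}.
\]
The functions $V_\eps$ are convex and converge uniformly to $V$. Let $p$ be a maximizer. For $p_i>0$ and any $j$, optimality gives
\begin{equation}\label{eq:kkteps}
\sum_kp_k(\Psi_{jk}-\Psi_{ik}+\Psi_{kj}-\Psi_{ki})\le0.
\end{equation}
Let $\xi_{ik}=u(y_i-y_k)$ if $d_{ik}>\eps r_i$, and $\xi_{ik}=0$ otherwise. The vectors $\zeta_i=p_i\sum_kp_k(\xi_{ik}-\xi_{ki})$ form a subgradient of $V_\eps$ at $y$, and $\|\zeta_i\|\le2p_i$.

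We bound the terms of \eqref{eq:kkteps} from below. Put $z=y_j-y_i$.
\begin{itemize}
\item For every $k$, convexity of $\max\{\|\cdot\|,\eps r_k\}$ gives $\Psi_{kj}-\Psi_{ki}\ge-\xi_{ki}\T z$.
\item If $d_{ik}>\eps r_i$, then $\Psi_{jk}-\Psi_{ik}\ge d_{jk}-d_{ik}\ge\xi_{ik}\T z$.
\item If $d_{ik}\le\eps r_i$, then $\xi_{ik}=0$, and by the triangle inequality $\Psi_{jk}-\Psi_{ik}$ is at least
\[
\Gamma_{ij}\triangleq\max\{d_{ij}-\eps r_i,\ \eps r_j\}-\eps r_i.
\]
\end{itemize}
Let $P_i$ be the total mass of the indices $k$ in the third case. These include $k=i$, so $P_i\ge p_i$. Now \eqref{eq:kkteps} yields $\zeta_i\T(y_j-y_i)\le-p_iP_i\Gamma_{ij}$, which is also true when $p_i=0$. By \eqref{eq:chain},
\begin{equation}\label{eq:Vdot}
\tfrac d{dt}V_\eps(y)\le-\sum_ip_iP_i\sum_{j\in\cN_i}q_{ij}\Gamma_{ij}+2\|w\|.
\end{equation}

We claim that $q_{ij}\Gamma_{ij}\ge\beta(r_i,r_j)$. Write $\Gamma_{ij}=\eps s$, so that $s\ge r_j-r_i$ and $d_{ij}\le\eps(s+2r_i)$. If $r_j\le r_i$, the claim follows from $0<\eps q_{ij}\le1$. If $r_j>r_i$, then \eqref{eq:q} gives
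\[
q_{ij}\Gamma_{ij}\ge\frac{s}{1+2r_i+s}\ge\beta(r_i,r_j).
\]
If $i$ and $j$ belong to different clusters of $x(t_0)$, then for $(y,\eps)$ near $(x(t_0),0)$ we have the better bound
\[
q_{ij}\Gamma_{ij}\ge\frac{d_{ij}-2\eps r_i}{d_{ij}+\eps},
\]
whose right side tends to $1$. Finally, $\Gamma_{ij}\ge0$ for $i\in C_0$.

Fix $\eta\in(0,1/2)$. By \eqref{eq:cert}, for $(y,\eps)$ close enough to $(x(t_0),0)$, the inner sum in \eqref{eq:Vdot} is at least $(1-\eta)c_i$ for every $i\notin C_0$. As $(y,\eps)\to(x(t_0),0)$, the maximizers $p$ accumulate only at maximizers for $V(x(t_0))$. By Lemma~\ref{lem:half} we may thus also assume $p(C_0)\le1/2+\eta$. The Cauchy--Schwarz inequality gives
\[
\sum_{i\notin C_0}p_i^2c_i\ge(1/2-\eta)^2/S.
\]
Hence \eqref{eq:transfer} holds with $\gamma=(1-\eta)(1/2-\eta)^2/S$. Letting $\eta\to0$ completes the proof.
\end{proof}

Lemmas~\ref{lem:cert} and \ref{lem:decay} already give a settling time of order $(n-1)!$. Only one configuration contributes to the leading term, and we now treat it more precisely. The idea is to measure the position of a cluster along a random direction that rarely underestimates a distance.

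\begin{lemma}\label{lem:two}
Let $x$ be a boundary-layer solution. At almost every time at which the clusters are $\{\rho\}$ and $C=\mathcal V\setminus\{\rho\}$,
\[
\dot D\le-c,\qquad c=\frac1{(n-1)!+\sigma_{n-1}}.
\]
\end{lemma}

\begin{proof}
The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So we may consider a time $t_0$ at which $x$ is differentiable and all agents of $C$ have the same velocity $v$. Let $\nu$ be the unit vector from $x_\rho$ to $C$. Since the convex hulls are nested, $\nu\T\dot x_\rho\ge0$. Hence $\dot D\le\nu\T v$.

Fix $\eta\in(0,1)$. We first construct a bounded random vector $\theta$ with $\E\theta=\nu$, $\theta\T\nu=1$ and
\begin{equation}\label{eq:theta}
\Pr\big(|\theta\T z|<(1-\eta)\|z\|\big)\le\eta\quad\text{for all }z\in\R^d.
\end{equation}
For $d=1$ take $\theta=\nu$. Otherwise take $\theta=\nu+\Lambda\omega$, where $\omega$ is uniform on the unit sphere of $\nu^\perp$ and $\log\Lambda$ is independent and uniform on $[0,M]$. Write a unit vector as $z=a\nu+bz'$, with $b\ge0$ and $z'$ a unit vector in $\nu^\perp$. The event in \eqref{eq:theta} implies $Y<2$, where $Y=\Lambda b|\omega\T z'|$.
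\begin{itemize}
\item If $b\le\eta/2$, then $|a|\ge1-\eta/2$ and the event also implies $Y>\eta/2$. Conditioning on $\omega$ shows that its probability is at most $\log(4/\eta)/M$.
\item If $b>\eta/2$, the event implies $\Lambda|\omega\T z'|<4/\eta$. The probability of this does not depend on $z'$ and tends to zero as $M\to\infty$.
\end{itemize}
A large $M$ therefore gives \eqref{eq:theta}.

The set $C$ is leaky. Take the first certificate of Lemma~\ref{lem:cert} and define the convex function
\[
F_\eps(y)=\E\max_{i\in C}(\theta\T y_i+\eps r_i).
\]
Let $i=i(\theta)$ be the smallest maximizing index. By \eqref{eq:chain}, $\frac d{dt}F_\eps(y)=\E\,\theta\T\dot y_{i(\theta)}$. Call $\theta$ \emph{good} if $|\theta\T(y_k-y_l)|\ge(1-\eta)d_{kl}$ for all $k,l$. This fails with probability at most $n^2\eta$.

For $j\in\cN_i$ put $s_j=\theta\T(y_i-y_j)$. If $j\in C$, then $s_j\ge\eps(r_j-r_i)$. For $r_j\le r_i$ this gives $q_{ij}s_j\ge\beta(r_i,r_j)$. For $r_j>r_i$ it gives $q_{ij}s_j\ge0$ and, when $\theta$ is good,
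\[
q_{ij}s_j\ge(1-\eta)\frac{s_j}{s_j+\eps}\ge\beta(r_i,r_j)-\eta.
\]
If $j=\rho$, then $q_{ij}s_j\to\theta\T\nu=1$ as $(y,\eps)\to(x(t_0),0)$, uniformly in $\theta$. Near this point, \eqref{eq:cert} therefore shows that $\sum_jq_{ij}s_j$ is at least $c-n\eta$ for good $\theta$, and at least $c-n$ for all $\theta$.

Thus \eqref{eq:transfer} holds for $F_\eps$ with $\gamma=c-2n^3\eta$. On the other hand,
\[
F_0(x(t_0+h))-F_0(x(t_0))=h\,\nu\T v+o(h).
\]
Hence $\nu\T v\le-c+2n^3\eta$, and $\eta$ is arbitrary.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:root}, in every dimension, every boundary-layer solution of \eqref{eq:law} is in consensus and at rest at all times
\[
t\ge(n+133)(n-2)!\,D_0
\]
in its domain. If $\mathcal G$ is strongly connected, the same holds for $t\ge131\lfloor n/2\rfloor!\,D_0$.
\end{theorem}

\begin{proof}
Suppose that $D(x(t))>0$, so that $D>0$ on $[0,t]$. At each time let $C_0$ be the cluster of $\rho$. All other clusters are leaky, and Lemmas~\ref{lem:cert} and \ref{lem:decay} give, almost everywhere,
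\begin{equation}\label{eq:rate}
\dot V\le-\Big(24e\sum_{C\ne C_0}|C|!\Big)^{-1}.
\end{equation}
In particular, both $V$ and $D$ are nonincreasing.

The times described in Lemma~\ref{lem:two} have total measure at most $((n-1)!+\sigma_{n-1})D_0$, which is at most $(n+2)(n-2)!\,D_0$ by \eqref{eq:sigma}. At any other time we have $n\ge3$, and each cluster $C\ne C_0$ has at most $n-2$ agents. Then
\[
\sum_{C\ne C_0}|C|!\le(n-1)(n-3)!\le2(n-2)!.
\]
By \eqref{eq:rate} and $V\le D$, these times have measure at most $48e(n-2)!\,D_0$. Since $48e<131$, we get $t<(n+133)(n-2)!\,D_0$.

If $\mathcal G$ is strongly connected, every proper subset of $\mathcal V$ is leaky, so \eqref{eq:rate} also holds with $C_0$ a largest cluster. Let $m=\lfloor n/2\rfloor$. The other clusters have at most $m$ agents each and at most $2m$ in total. The sum in \eqref{eq:rate} is thus at most $2m(m-1)!=2\,m!$, and $t<131\,m!\,D_0$.
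\end{proof}

\subsection{Filippov solutions}

The set $\cK(x)$ allows coincident agents to pass on a pull much more efficiently than a boundary layer may do. Let $\cS$ be the closed convex hull of the arrays $(u(\xi_j-\xi_i))_{i\ne j}$, where $\xi_1,\dots,\xi_n\in\R^d$ are distinct. Taking limits of $X(x+\delta\xi)$ as $\delta\downarrow0$, and using that $\cK(x)$ is closed and convex, we see that for each $s\in\cS$ the velocities
\begin{equation}\label{eq:v}
v_i=\sum_{j\in\cN_i,\ x_j\ne x_i}u_{ij}+\sum_{j\in\cN_i,\ x_j=x_i}s_{ij}
\end{equation}
form an element of $\cK(x)$.

\begin{lemma}\label{lem:forest}
Let $s_{ji}=-s_{ij}$ and $\|s_{ij}\|\le1/4$ for all $i\ne j$. If $s$ vanishes outside the edges of an undirected forest, then $s\in\cS$.
\end{lemma}

\begin{proof}
Partition the nodes into blocks and place each block without collisions. The array that has the resulting bearings within blocks, and zeros between blocks, lies in $\cS$. To see this, translate each block $B$ by $Ra_B$, with distinct vectors $a_B$, and average the limits as $R\to+\infty$ and $R\to-\infty$.

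Now take vertex-disjoint stars, with a unit vector $e_l$ and a number $t_l>0$ for each leaf $l$, the $t_l$ being distinct. In a first placement, each star is a block with its center at $0$ and its leaves at $t_le_l$. In a second, each center is a block by itself, and the leaves of each star form a block with positions $-t_le_l$. Unused nodes are singleton blocks. The average of the two arrays equals $e_l/2$ from a center to its leaf $l$, and it vanishes off the stars. By convexity, $\cS$ contains all antisymmetric arrays on these stars with entries of norm at most $1/2$.

Root the forest and split its edges by the parity of the depth of the parent. Both parts are unions of disjoint stars, and one more averaging proves the claim.
\end{proof}

We use two standard results. Danskin's theorem \cite{bertsekas} says that the directional derivative $V'(x;v)$ is the largest of the derivatives $E_p'(x;v)$ over the maximizers $p$. The viability theorem \cite[Ch.~4]{aubin} concerns a closed set $\mathcal M$ and a bounded upper semicontinuous map $H$ with nonempty compact convex values. If $H(z)$ meets the contingent cone of $\mathcal M$ at every $z\in\mathcal M$, then from every point of $\mathcal M$ some solution of $\dot z\in H(z)$ stays in $\mathcal M$ for all $t\ge0$.

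\begin{theorem}\label{thm:fast}
Under Assumption~\ref{as:root}, from every initial state there is a Filippov solution of \eqref{eq:law} that is in consensus for all $t\ge8(n-1)D_0$.
\end{theorem}

\begin{proof}
Let $D(x)>0$ and $\gamma=1/(8(n-1))$. We construct $v\in\cK(x)$ with $V'(x;v)\le-\gamma$.

Let $p$ be any maximizer in \eqref{eq:V}, let $B$ be a set of agents located at $x_i$, and let $x_j\ne x_i$. Moving all of $B$ to $x_j$ changes $E_p$ by
\[
2p(B)\sum_{k\notin B}p_k(d_{jk}-d_{ik})\le-2p(B)^2d_{ij},
\]
where we used \eqref{eq:kkt} if $p(B)>0$. Let $u^{B,j}$ be the velocity that equals $u_{ij}$ on $B$ and zero elsewhere. By convexity,
\begin{equation}\label{eq:group}
E_p'(x;u^{B,j})\le-2p(B)^2.
\end{equation}

Choose a spanning tree of $\mathcal G$ directed toward $\rho$, and write $i'$ for the parent of $i$. Call the tree edge $(i,i')$ \emph{tight} if $x_i=x_{i'}$ and $(i',i)\in\mathcal E$. The connected components of the tight edges partition the agents outside the cluster $C_0$ of $\rho$ into subtrees $B$. Let $a$ be the top node of $B$. Put $u_B=u_{aa'}$ if $x_{a'}\ne x_a$, and $u_B=u_{a\rho}$ otherwise. For $i\in B$, let $m_i$ count the descendants of $i$ in $B$, including $i$. Whenever $i\in B$ and $x_i=x_{i'}$, set
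\[
s_{ii'}=-s_{i'i}=\frac{m_i}{4|B|}u_B.
\]
Set all other entries to zero. By Lemma~\ref{lem:forest}, \eqref{eq:v} defines some $v\in\cK(x)$.

A tree edge that is not tight does not enter the second sum of \eqref{eq:v} at its parent. For $i\in B$, that sum therefore equals $u_B/(4|B|)$, with one exception. If $i=a$ and $x_{a'}\ne x_a$, there is an additional term $-u_B/4$, which is absorbed by the term $u_{aa'}=u_B$ of the first sum. So $v$ is the sum of the group motions $u_B/(4|B|)$ and of nonnegative multiples of velocities $u^{\{i\},j}$. Since $E_p'(x;\cdot)$ is sublinear, \eqref{eq:group} and Lemma~\ref{lem:half} give
\[
E_p'(x;v)\le-\sum_B\frac{p(B)^2}{2|B|}\le-\frac{(1-p(C_0))^2}{2(n-1)}\le-\gamma.
\]
As $v$ does not depend on $p$, we obtain $V'(x;v)\le-\gamma$.

Apply the viability theorem to $\mathcal M=\{(x,\ell):V(x)\le\ell\}$, with $H=\cK(x)\times\{-\gamma\}$ for $\ell>0$ and $H=\cK(x)\times[-\gamma,0]$ for $\ell\le0$. The tangency condition is trivial if $V(x)<\ell$, and we have just verified it for $V(x)=\ell>0$. If $V(x)=\ell=0$, then $0\in H$, by \eqref{eq:v} with $s=0$. Starting from $\ell(0)=V(x(0))\le D_0$, we get a solution with $V(x(t))\le\max\{D_0-\gamma t,0\}$.
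\end{proof}

\section{WORST-CASE EXAMPLES}\label{sec:examples}

The examples below lie on a line, which we identify with $\R$. They are valid in every dimension.

\subsection{Factorial settling times}

A \emph{ladder} of size $m$ has nodes $1,\dots,m$, the edges $(k,k+1)$ for $k<m$, all edges $(k,l)$ with $l<k$, and one exit edge from $m$ to an outside node. Closely related graphs give the factorial extremes of the stationary distribution of a directed random walk \cite{aksoy}.

Let $\mathcal G_1$ be a ladder of size $n-1$ that exits to a leader without out-neighbors. Let $\mathcal G_2$ consist of ladders of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, each exiting to the first node of the other. Then $\mathcal G_1$ satisfies Assumption~\ref{as:root} and $\mathcal G_2$ is Hamiltonian. In each graph, start the two parts at $0$ and $D_0$.

\begin{proposition}\label{prop:lower}
Consider limits of undisturbed $\eps$-trajectories from these initial states. With saturation gains, consensus takes time at least $(n-1)!\,D_0$ on $\mathcal G_1$ and at least $\frac12\lfloor n/2\rfloor!\,D_0$ on $\mathcal G_2$. With arbitrary gains satisfying \eqref{eq:q}, the same bounds hold up to a factor $1-O(1/n)$.
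\end{proposition}

\begin{proof}
The trajectories stay on the line. Consider one ladder. For positive $g_1,\dots,g_m$ with $g_m=1$, put $r_k=\sum_{l<k}g_l$ and define $L_k$ by \eqref{eq:L}. We bound the growth of $\max_k(y_k-\eps r_k)$. At a maximizing index $k$, the forward or exit edge contributes at most $g_k$ to $\dot y_k$, and $y_k-y_l\ge\eps(r_k-r_l)$ for $l<k$.

For saturation gains take $g_k=k!/m!$. Then $r_m\le1/2$ by \eqref{eq:sigma}, and $L_k=(k!-1)/m!$. Hence $\dot y_k\le g_k-L_k=1/m!$.

For arbitrary gains, \eqref{eq:q} gives $\dot y_k\le g_k-L_k/(1+r_k)$. Let $m\ge4$ and define $1/g_{k-1}=k/g_k-2$. Then $1/g_{m-1}=m-2\ge2$, and downward induction gives $1/g_{k-1}\ge(k-1)/g_k\ge2$ for $2\le k<m$. It follows that $r_k\le g_k$ for $k<m$, and so $r_k\le2g_{k-1}$ for $2\le k\le m$. Therefore
\[
(1+r_k)g_k\le(1+2g_{k-1})g_k=kg_{k-1}.
\]
Since $L_k=L_{k-1}+(k-1)g_{k-1}$, induction gives $(1+r_k)g_k\le g_1+L_k$. Thus $\dot y_k\le g_1$, where $1/g_1=m!-\sigma_m\ge(1-3/m)\,m!$.

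In the limit, the front of the ladder advances at most $g_1t$ by time $t$, in both cases. The same holds in the opposite direction, and the leader does not move. The bounds follow.
\end{proof}

Together with Theorem~\ref{thm:main}, this determines the worst-case settling time of boundary-layer solutions. It is $(1+O(1/n))(n-1)!\,D_0$ under Assumption~\ref{as:root}, and $\Theta(\lfloor n/2\rfloor!)\,D_0$ on strongly connected graphs.

Conjecture~1 of \cite{kt} proposes the bound $\frac l{2n}\sec^2(\pi/n)$, where $l$ is the initial length of a longest Hamiltonian cycle. Since $l\le nD_0$, the graph $\mathcal G_2$ violates this bound for large $n$, even after multiplication by any polynomial in $n$. By Proposition~\ref{prop:class}, the violating solution can be chosen to be both a boundary-layer and a Filippov solution.

\subsection{Limits of the Filippov theory}

Theorem~\ref{thm:fast} is optimal up to the factor $8$. Join $n-1$ followers by an undirected path, and give one of them an edge to a leader without out-neighbors. In every element of $\cK(x)$, the leader is at rest and the followers' velocities have a sum of norm at most $1$. If the followers start together at distance $D_0$ from the leader, every Filippov solution needs time at least $(n-1)D_0$.

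Neither theorem extends to all Filippov solutions. The following example shows that the obstruction found in \cite{li} also occurs for the inclusion $\cK$ used in \cite{kt}, with unit weights. Take the edges
\[
(1,2),\ (2,1),\ (2,3),\ (3,1),\ (3,4),
\]
so that node $4$ is globally reachable, and let $x=(0,0,0,1)$. Nearby states with $x_2<x_1<x_3$ have velocity $(-1,2,0,0)$, and those with $x_1<x_3<x_2$ have velocity $(1,-2,0,0)$. Hence $0\in\cK(x)$, and the constant curve is a Filippov solution. For a strongly connected example, replace node $4$ by a mirrored copy of nodes $1,2,3$, and let the third node of each copy observe the first node of the other.

\section{CONCLUSIONS}

On a fixed unweighted graph with a globally reachable node, all boundary-layer solutions of the bearing law reach consensus in finite time, and the worst case is asymptotically $(n-1)!$ times the initial diameter. Among Filippov solutions, one always converges in time linear in $n$, while others may never converge. The leading constant for strongly connected graphs remains open. So does a description, for $d\ge2$, of the graphs on which all Filippov solutions converge. Sampled implementations of the discontinuous law are not covered by our results.

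\end{document}
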